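# A Simple Proof of Performance Guarantees for Empirical Markov Decision Processes, with Applications to Multiperiod Inventory Models

Claude

*Autonomous unpublished manuscript*

We study finite-horizon Markov decision processes that are solved with empirical distributions in place of unknown disturbance distributions. Cooper and Rangarajan (2012) bounded the probability that the resulting policy is nearly optimal, using the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We prove their main theorem, with the same hypotheses and constants, without that inequality or any other maximal inequality. One application of Jensen's inequality to a binomial moment-generating function takes its place. We also give a self-contained proof of their relative guarantee for multiperiod inventory models. That proof yields a stronger result: for time-homogeneous costs and horizon $\tau$, the sufficient number of observations per period falls from $O(\tau^6\log\tau)$ to $O(\tau^2\log\tau)$.

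*Subject classifications:* dynamic programming: Markov; inventory/production: stochastic; probability: inequalities.

## 1. Introduction

This article concerns Markov decision processes (MDPs) driven by independent real-valued disturbances, such as the demands in an inventory system. The decision maker knows how costs and transitions depend on the disturbances, but knows their distributions only through data. A natural procedure is to run backward induction with the empirical distributions and then use the resulting policy in the true system.

The main theorem of Cooper and Rangarajan (2012), hereafter CR, is an *absolute* performance guarantee for this procedure (their Theorem 1). Under Lipschitz and bounded-support conditions, it gives an explicit probability that the estimated values and the cost of the computed policy are close to the optimal values, at all states and times simultaneously. Our purpose is to give a simpler proof of this theorem.

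The proof of CR has two steps. (We follow the outline in their §1 and have not consulted their electronic companion.) A sensitivity analysis first bounds the errors in terms of the distance between each true distribution function $F$ and its empirical counterpart $\hat F$. That distance is then controlled by the theorem of Massart (1990), which sharpens that of Dvoretzky et al. (1956): with $n$ observations,

$$\mathbb P\Big[\sup_u|\hat F(u)-F(u)|>\gamma\Big]\le 2e^{-2n\gamma^2}.\tag{1}$$

The difficulty lies in (1). Massart's proof is long and technical. Reeve (2024) found a much shorter one, based on a reverse martingale and a saddle-point argument, and Le Boudec (2026) has given a more elementary one. The simplest complete route to the theorem of CR that we know of combines their sensitivity analysis with one of these proofs.

Our proof removes (1). The error in the expectation of a Lipschitz function is controlled by the *average* of $|\hat F(u)-F(u)|$ over an interval containing the support, so the supremum is not needed. By Jensen's inequality, an exponential moment of this average is at most the average of the exponential moments at single points $u$, and at a single point $n\hat F(u)$ is binomial. The resulting tail bound is exactly the right side of (1). Two standard recursions then finish the proof.

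CR also obtain a *relative* guarantee for inventory models with possibly unbounded demand (their Theorem 3). We derive a stronger guarantee from one backward induction that compares the empirical policy and an optimal policy started from different inventory levels. Here we do use (1), and we include a short proof of it.

We next describe the sources of our ideas. Applying Jensen's inequality to the exponential moment of an average of dependent variables is a device of Hoeffding (1963, §5). We claim no novelty for the device, only for the observation that it suffices for the theorem of CR at full strength. The integral of $|\hat F-F|$ is the Wasserstein-1 distance. Zhou et al. (2024) develop and review its use in the sensitivity analysis of MDPs, and Cohen et al. (2019) study its worst-case asymptotic quantiles. It is often controlled by the bounded-differences inequality, as in Weed and Bach (2019), but that does not recover the constants of CR (see §4). Our recursions are of the kind used by CR and by Kearns and Singh (2002).

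For inventory models, the idea of converting an error in slope into a relative error in cost is due to Levi et al. (2007). We combine it with a telescoping comparison of policies in the spirit of Kakade and Langford (2002). Cheung and Simchi-Levi (2019) give distribution-free sample bounds for capacitated models. For bounded demand, Xie et al. (2024), Han et al. (2026), and Qin et al. (2026) establish sharp horizon dependence for absolute error. The closest of these to our inventory argument is Han et al., who bound the absolute loss of the empirical policy by the uniform errors in the distribution functions. Our bound is relative and requires only finite mean demand.

Our contributions are therefore (i) a proof of Theorem 1 of CR that needs no uniform bound on empirical distribution functions, and (ii) a short proof of a strengthening of their Theorem 3. We use no lemma of CR.

Sections 2 and 3 define the model and the empirical procedure. Section 4 states the main theorem, §5 treats inventory models, §6 gives a numerical comparison, and §7 concludes. The proofs appear in §§S-1 and S-2 of the supplement that follows. The whole proof of the main theorem is in §S-1.

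## 2. Markov Decision Processes

Periods are indexed by $t=1,\dots,\tau$. In state $x\in\mathscr X$, the decision maker chooses an action $q$ from a nonempty set $\mathscr A(x)$. A real-valued disturbance $Z_t$ with distribution function $F_t$ then occurs, the cost $c_t(x,q,Z_t)$ is paid, and the state becomes $\psi_t(x,q,Z_t)$. The disturbances are independent. The state and action spaces may be uncountable, and costs may be unbounded.

The optimal expected costs-to-go are given by $V_{\tau+1}=0$ and

$$W_t(x,q)=\int\big[c_t(x,q,z)+V_{t+1}(\psi_t(x,q,z))\big]\,dF_t(z),\qquad V_t(x)=\inf_{q\in\mathscr A(x)}W_t(x,q).\tag{2}$$

We write $\|f\|$ for the supremum of $|f|$ over the domain of $f$.

## 3. An Empirical Approach

For each $t$, let $Z_t^1,\dots,Z_t^{n_t}$ be independent observations from $F_t$. Observations from different periods may be arbitrarily dependent. The symbols $\mathbb P$ and $\mathbb E$ refer to these data.

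Let $\hat F_t(z)=n_t^{-1}\sum_i1\{Z_t^i\le z\}$, and define $\hat W_t$ and $\hat V_t$ by (2) with every $F_t$ replaced by $\hat F_t$. Given a tolerance $\eta$ (denoted $\varepsilon$ by CR), the procedure selects actions $\hat q_t(x)\in\mathscr A(x)$ with

$$\hat W_t(x,\hat q_t(x))\le\hat V_t(x)+\eta/\tau.\tag{3}$$

The true expected cost of this policy is given by $\tilde V_{\tau+1}=0$ and

$$\tilde V_t(x)=\int\big[c_t(x,\hat q_t(x),z)+\tilde V_{t+1}(\psi_t(x,\hat q_t(x),z))\big]\,dF_t(z).\tag{4}$$

As is implicit in CR, we take the value functions to be real valued and the integrands to be measurable. A statement holds "with probability at least $p$" if it holds on a measurable event of probability at least $p$.

## 4. A Performance Guarantee

The following is Theorem 1 of CR. Part 1 treats given sample sizes, part 2 gives sample sizes for a prescribed accuracy, and part 3 covers exact minimization.

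**Theorem 1.** *For each $t$, let $F_t$ be concentrated on a bounded interval $[\alpha_t,\beta_t]$. Assume that, for all $x$ and $q$, the functions $c_t(x,q,\cdot)$ and $V_{t+1}(\psi_t(x,q,\cdot))$ have Lipschitz constants $\rho_t$ and $H_{t+1}$, where $H_{\tau+1}=0$. Put $\lambda_t=(\beta_t-\alpha_t)(\rho_t+H_{t+1})$.*

1. *Let $\eta>0$ and $\epsilon_1',\dots,\epsilon_\tau'>0$. Put $\epsilon_t=\sum_{j=t}^\tau\epsilon_j'$ and $\gamma_t=\epsilon_t'/\lambda_t$, with $\gamma_t=\infty$ if $\lambda_t=0$. With probability at least $1-\sum_t2\exp(-2\gamma_t^2n_t)$, we have for all $t$ and $x$*

$$\|V_t-\hat V_t\|\le\|W_t-\hat W_t\|\le\epsilon_t,\tag{5}$$

$$0\le\tilde V_t(x)-V_t(x)\le2\sum_{j=t}^\tau\epsilon_j+\frac{(\tau-t+1)\eta}{\tau}.\tag{6}$$

2. *Let $0<\eta<\epsilon$ and $\delta>0$, and assume that for every $t$*

$$n_t\ge\frac{(\tau^2+\tau)^2\lambda_t^2}{2(\epsilon-\eta)^2}\log\frac{2\tau}{\delta}.$$

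*With probability at least $1-\delta$, we have for all $t$ and $x$*

$$\|V_t-\hat V_t\|\le\|W_t-\hat W_t\|\le\frac{(\tau-t+1)(\epsilon-\eta)}{\tau^2+\tau},$$

$$0\le\tilde V_t(x)-V_t(x)\le\frac{(\tau-t+1)(\tau-t+2)(\epsilon-\eta)}{\tau^2+\tau}+\frac{(\tau-t+1)\eta}{\tau}.$$

3. *If, almost surely, the infimum defining $\hat V_t(x)$ is attained for all $t$ and $x$, then parts 1 and 2 also hold with $\eta=0$.*

The last bound in part 2 is the quantity $\xi_t$ of CR in factored form. It equals $\epsilon$ when $t=1$.

Two comments put the proof in context. First, the usual treatment of the average deviation would lose the constants. Its mean is at most $1/(2\sqrt n)$, so the bounded-differences inequality gives the tail bound $\exp[-2(\gamma\sqrt n-1/2)^2]$. This exceeds $2e^{-2n\gamma^2}$ whenever $\gamma\sqrt n\ge0.6$. We avoid the loss by not centering at the mean.

Second, the proof does not need identically distributed observations. Theorem 1 remains true if the period-$t$ observations are independent and their distribution functions average to $F_t$, as in stratified simulation. See the remark at the end of §S-1.

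## 5. Application to Multiperiod Inventory Models

Now let the state $x\in\mathbb R$ be an inventory level, the action $q\ge0$ an order quantity, and $Z_t$ a nonnegative demand with finite mean. Given holding and shortage rates $h_t,b_t>0$, let

$$k_t(u)=h_tu^++b_t(-u)^+,\qquad c_t(x,q,z)=k_t(x+q-z),\qquad\psi_t(x,q,z)=\phi(x+q-z),$$

where $\phi$ is convex, nondecreasing, and 1-Lipschitz. Backorders correspond to $\phi(u)=u$ and lost sales to $\phi(u)=u^+$. Define

$$m_t=\min\{b_t,h_t\},\qquad H_t=h_t+\cdots+h_\tau,\qquad\zeta_t=b_t+H_t.$$

In this model $W_t(x,q)=U_t(x+q)$ and $V_t(x)=\inf_{y\ge x}U_t(y)$, where

$$G_t(u)=k_t(u)+V_{t+1}(\phi(u)),\qquad U_t(y)=\int G_t(y-z)\,dF_t(z).$$

The next lemma collects classical facts (see Zipkin 2000), which we prove in §S-2. The *slopes* of a function are its difference quotients.

**Lemma 1.** *For each $t$:* (a) *$G_t$ is convex with slopes in $[-b_t,H_t]$;* (b) *$U_t$ has a minimizer, and $V_t(x)=U_t(\max\{x,y_t\})$ for any minimizer $y_t$;* (c) *$V_t$ is nonnegative and convex with slopes in $[0,H_t]$.*

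The lemma applies equally to the empirical functions $\hat G_t$, $\hat U_t$, and $\hat V_t$. If demand in period $t$ is at most $\beta_t$, it shows that Theorem 1, including part 3, applies with $\alpha_t=0$ and $\rho_t=\max\{b_t,h_t\}$. This gives Theorem 2 of CR.

For the relative guarantee, demand may be unbounded. Let $\hat y_t$ be any minimizer of $\hat U_t$ (CR take the smallest), and let $\tilde V_t$ be the true cost of the base-stock policy $\hat q_t(x)=(\hat y_t-x)^+$.

**Theorem 2.**

1. *Let $r_1,\dots,r_\tau\in(0,1)$, and put $\gamma_t=r_tm_t/\zeta_t$ and $R_t=\max_{j\ge t}r_j$. With probability at least $1-\sum_t2\exp(-2\gamma_t^2n_t)$,*

$$\tilde V_t(x)\le\frac{1+R_t}{1-R_t}\,V_t(x)\quad\text{for all }t\text{ and }x.$$

2. *Let $\epsilon,\delta>0$, and assume that for every $t$*

$$n_t\ge\frac{(2+\epsilon)^2\zeta_t^2}{2\epsilon^2m_t^2}\log\frac{2\tau}{\delta}.\tag{7}$$

*With probability at least $1-\delta$, we have $\tilde V_t(x)\le(1+\epsilon)V_t(x)$ for all $t$ and $x$.*

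The bound in part 1 involves only the largest of the $r_j$, so these errors do not accumulate over time. Theorem 3 of CR, which we restate next, is a consequence.

**Corollary 1.** *Put $c=\min_tm_t$.*

1. *Let $\epsilon_1',\dots,\epsilon_\tau'>0$ have sum at most $c/3$. Put $\epsilon_t=3m_t^{-1}\sum_{j=t}^\tau\epsilon_j'$ and $\gamma_t=\epsilon_t'/\zeta_t$. With probability at least $1-\sum_t2\exp(-2\gamma_t^2n_t)$, we have $\tilde V_t(x)\le V_t(x)\prod_{j=t}^\tau(1+\epsilon_j)$ for all $t$ and $x$.*

2. *Let $0<\epsilon\le2\log2$ and $\delta>0$, and assume that for every $t$*

$$n_t\ge\frac{9(\tau^2+\tau)^2\zeta_t^2}{2\epsilon^2c^2}\log\frac{2\tau}{\delta}.\tag{8}$$

*With probability at least $1-\delta$,*

$$\tilde V_t(x)\le\Big[1+\frac{(\tau-t+1)(\tau-t+2)\epsilon}{\tau^2+\tau}\Big]V_t(x)\quad\text{for all }t\text{ and }x.$$

With time-homogeneous cost rates, $\zeta_t=O(\tau)$. For fixed $\epsilon$ and $\delta$, (7) then asks for $O(\tau^2\log\tau)$ observations per period and $O(\tau^3\log\tau)$ in total. The corresponding totals are $O(\tau^7\log\tau)$ for (8) and $O(\tau^6\log\tau)$ for the algorithm of Levi et al. (2007).

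## 6. A Numerical Example

CR consider an instance with $\tau=5$, $h_t=1$, and $b_t=10$, for which $\sum_t\zeta_t^2=855$. Take $\epsilon=0.1$ and $\delta=0.2024$. Their Table 1 reports total sample sizes of about $1.35\times10^9$ from (8) and $1.91\times10^{10}$ from Levi et al. Formula (7) gives about $7.35\times10^5$.

This is still conservative for particular distributions. In the Poisson experiments of CR, 100 observations in total achieved the same accuracy and confidence.

## 7. Conclusion

The absolute guarantee of CR depends only on the average error of each empirical distribution function, and that error can be bounded from the binomial case with no loss in the constants. For inventory models, comparing policies from two different states gives a short proof of a stronger relative guarantee. We do not know whether the dependence on the horizon in (7) is optimal.

## Supplement

### S-1. Proof of Theorem 1

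We begin with the Bernoulli case of Hoeffding's lemma: for $p\in[0,1]$ and $s\in\mathbb R$,

$$\ell(s):=\log(1-p+pe^s)\le ps+s^2/8.\tag{S-1}$$

This follows from Taylor's theorem, because $\ell(0)=0$, $\ell'(0)=p$, and $\ell''=\ell'(1-\ell')\le1/4$.

**Lemma S-1.** *Let $\hat F$ be the empirical distribution function of $n$ independent observations from a distribution $F$ concentrated on $[\alpha,\beta]$, where $\alpha<\beta$. Let $\gamma>0$. With probability at least $1-2e^{-2n\gamma^2}$, for every $L\ge0$ and every $L$-Lipschitz function $f$,*

$$\Big|\int f\,d\hat F-\int f\,dF\Big|\le L(\beta-\alpha)\gamma.$$

*Proof.* Put $\Delta=\hat F-F$ and $D=(\beta-\alpha)^{-1}\int_\alpha^\beta|\Delta(u)|\,du$. Almost surely, all observations lie in $[\alpha,\beta]$. On this interval $f(z)=f(\beta)-\int_\alpha^\beta f'(u)1\{z\le u\}\,du$, with $|f'|\le L$ almost everywhere. Hence

$$\Big|\int f\,d\hat F-\int f\,dF\Big|=\Big|\int_\alpha^\beta f'(u)\Delta(u)\,du\Big|\le L(\beta-\alpha)D.$$

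For fixed $u$, the variable $n\hat F(u)$ is binomial with success probability $F(u)$, so (S-1) gives $\mathbb Ee^{\pm sn\Delta(u)}\le e^{ns^2/8}$. For $s>0$, Jensen's inequality and the bound $e^{|v|}\le e^v+e^{-v}$ now yield

$$\mathbb Ee^{snD}\le\frac1{\beta-\alpha}\int_\alpha^\beta\mathbb Ee^{sn|\Delta(u)|}\,du\le2e^{ns^2/8}.$$

By Markov's inequality with $s=4\gamma$, we have $\mathbb P[D>\gamma]\le2e^{ns^2/8-sn\gamma}=2e^{-2n\gamma^2}$. ∎

*Proof of Theorem 1.* The integrand $f_{t,x,q}(z)=c_t(x,q,z)+V_{t+1}(\psi_t(x,q,z))$ in (2) is $(\rho_t+H_{t+1})$-Lipschitz. By Lemma S-1 and a union bound over $t$, with the probability stated in part 1,

$$\Big|\int f_{t,x,q}\,d\hat F_t-\int f_{t,x,q}\,dF_t\Big|\le\epsilon_t'\quad\text{for all }t,x,q.\tag{S-2}$$

(If $\lambda_t=0$, the integrand is constant on $[\alpha_t,\beta_t]$ and the left side is almost surely zero.) Assume (S-2). The definitions give

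$$\hat W_t(x,q)-W_t(x,q)=\int f_{t,x,q}\,d(\hat F_t-F_t)+\int(\hat V_{t+1}-V_{t+1})(\psi_t(x,q,z))\,d\hat F_t(z).$$

Taking infima does not increase uniform distance, so

$$\|\hat V_t-V_t\|\le\|\hat W_t-W_t\|\le\epsilon_t'+\|\hat V_{t+1}-V_{t+1}\|.$$

Backward induction proves (5).

Next let $q=\hat q_t(x)$. By (2) and (4),

$$\tilde V_t(x)-V_t(x)=\big[W_t(x,q)-V_t(x)\big]+\int(\tilde V_{t+1}-V_{t+1})(\psi_t(x,q,z))\,dF_t(z).$$

The bracket is nonnegative. By (5) and (3), it is at most $\hat W_t(x,q)-\hat V_t(x)+2\epsilon_t\le\eta/\tau+2\epsilon_t$. Backward induction proves (6), and hence part 1.

For part 2, take $\epsilon_t'=(\epsilon-\eta)/(\tau^2+\tau)$ for every $t$. The condition on $n_t$ gives $2\exp(-2\gamma_t^2n_t)\le\delta/\tau$. Since $2\sum_{j=t}^\tau(\tau-j+1)=(\tau-t+1)(\tau-t+2)$, the bounds (5) and (6) become those claimed.

Finally, $\eta>0$ served only to ensure that actions satisfying (3) exist. This proves part 3. ∎

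*Remark.* Suppose the observations are independent with distribution functions $F^1,\dots,F^n$ whose average is $F$. They still lie in $[\alpha,\beta]$ almost surely, and summing (S-1) over $p=F^i(u)$ again gives $\mathbb Ee^{\pm sn\Delta(u)}\le e^{ns^2/8}$. The rest of the proof is unchanged.

### S-2. Proofs for Inventory Models

*Proof of Lemma 1.* Statement (c) holds for $V_{\tau+1}=0$ with $H_{\tau+1}=0$. If it holds for $V_{t+1}$, then $V_{t+1}\circ\phi$ is nonnegative and convex with slopes in $[0,H_{t+1}]$, which gives (a).

Since $F_t$ has finite mean, $U_t$ is finite and convex with slopes in $[-b_t,H_t]$. Moreover, $U_t(y)\ge m_t\int|y-z|\,dF_t(z)\to\infty$ as $|y|\to\infty$. Thus $U_t$ is nonnegative, has a minimizer, and is nondecreasing to the right of any minimizer. Statements (b) and (c) follow. ∎

The next proposition is deterministic. Each $\tilde V_t$ is finite and Lipschitz, by backward induction in (4), so all the integrals below are finite.

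**Proposition S-1.** *Let $r\in(0,1)$, and suppose that $\zeta_j\|\hat F_j-F_j\|\le rm_j$ for $j=t,\dots,\tau$. Then for all $x,x'\in\mathbb R$,*

$$(1-r)\tilde V_t(x)-(1+r)V_t(x')\le\hat V_t(x)-\hat V_t(x').\tag{S-3}$$

*Proof.* Both sides vanish at time $\tau+1$. Assume (S-3) at time $t+1$. Put $y=\max\{x,\hat y_t\}$, choose $y'\ge x'$ with $U_t(y')=V_t(x')$, and define

$$g(z)=\hat G_t(y-z)-\hat G_t(y'-z).$$

Since $k_t(u)\ge m_t|u|$, the triangle inequality gives $k_t(y-z)+k_t(y'-z)\ge m_t|y-y'|$. Therefore

$$(1-r)k_t(y-z)-(1+r)k_t(y'-z)\le k_t(y-z)-k_t(y'-z)-rm_t|y-y'|.$$

Add the induction hypothesis at the states $\phi(y-z)$ and $\phi(y'-z)$, and integrate with respect to $F_t$. The result is

$$(1-r)\tilde V_t(x)-(1+r)V_t(x')\le\int g\,dF_t-rm_t|y-y'|.\tag{S-4}$$

By Lemma 1(a), $g$ is monotone and takes values in an interval of length $\zeta_t|y-y'|$. Each set $\{z:g(z)>v\}$ is empty, a half-line, or $\mathbb R$, so its probabilities under $F_t$ and $\hat F_t$ differ by at most $\|\hat F_t-F_t\|$. Integrating over $v$ in that interval gives

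$$\int g\,dF_t-\int g\,d\hat F_t\le\zeta_t|y-y'|\,\|\hat F_t-F_t\|\le rm_t|y-y'|.$$

The right side of (S-4) is thus at most $\int g\,d\hat F_t=\hat U_t(y)-\hat U_t(y')$. Since $\hat U_t(y)=\hat V_t(x)$ and $\hat U_t(y')\ge\hat V_t(x')$, we obtain (S-3). ∎

For completeness we now prove (1). The martingale is that of Reeve (2024), and an explicit choice of its parameter replaces his saddle-point argument. We have not compared this variation with the details of Le Boudec (2026) and claim no priority for it. We use Doob's inequality: a nonnegative martingale $M_1,\dots,M_J$ satisfies $\mathbb P[\max_jM_j\ge v]\le\mathbb EM_1/v$ for $v>0$.

**Lemma S-2** (Massart 1990). *Inequality* (1) *holds for every $\gamma>0$ and for independent observations $Z^1,\dots,Z^n$ from any distribution $F$.*

*Proof.* We first find $\theta>0$ such that

$$(p+\gamma)\log(1+\theta/p)\ge\log(1+\theta)+2\gamma^2\quad\text{for all }p>0.\tag{S-5}$$

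For $s>0$, let $B(s)=s/(e^s-1)$ and $N(s)=(s-2)e^s+s+2=\sum_{j\ge3}(j-2)s^j/j!>0$. Differentiation gives

$$B'(s)=-\frac{s(e^s-1)+N(s)}{2(e^s-1)^2}<0,\qquad B''(s)=\frac{e^sN(s)}{(e^s-1)^3}>0.$$

Put $a=4\gamma$ and $\theta=-\gamma/B'(a)$, so that the convex function $\theta B(s)+\gamma s$ is minimized at $s=a$. The formula for $B'$ shows that $p_0=\theta/(e^a-1)$ lies in $(0,1/2)$. For $s=\log(1+\theta/p)$ we have $ps=\theta B(s)$, and so

$$(p+\gamma)s\ge\theta B(a)+\gamma a=p_0a+4\gamma^2.$$

By (S-1), $\log(1+\theta)=\log(1-p_0+p_0e^a)\le p_0a+2\gamma^2$. This proves (S-5).

Now take points $z_1>\cdots>z_J$ with $F(z_J)>0$, and let

$$M_j=\prod_{i=1}^n\Big(1+\frac{\theta\,1\{Z^i\le z_j\}}{F(z_j)}\Big)=\Big(1+\frac{\theta}{F(z_j)}\Big)^{n\hat F(z_j)}.$$

Given the indicators at $z_1,\dots,z_j$, those at $z_{j+1}$ are independent with means $1\{Z^i\le z_j\}F(z_{j+1})/F(z_j)$. Hence $(M_j)$ is a martingale with mean $(1+\theta)^n$. If $\hat F(z_j)-F(z_j)>\gamma$, then (S-5) gives $M_j\ge(1+\theta)^ne^{2n\gamma^2}$. By Doob's inequality, this happens for some $j$ with probability at most $e^{-2n\gamma^2}$.

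Let the finite set of points increase to all rationals at which $F>0$. At the remaining rationals, $\hat F=0$ almost surely. Right continuity then gives $\mathbb P[\sup(\hat F-F)>\gamma]\le e^{-2n\gamma^2}$. Applying this to $-Z^1,\dots,-Z^n$ gives the same bound for $\sup_u[F(u-)-\hat F(u-)]=\sup(F-\hat F)$. Adding the two bounds proves (1). ∎

*Proof of Theorem 2.* By Lemma S-2 and a union bound, with the probability stated in part 1 we have $\zeta_j\|\hat F_j-F_j\|\le r_jm_j$ for all $j$. For each $t$, Proposition S-1 with $r=R_t$ and $x'=x$ then gives part 1.

For part 2, take every $r_t=\epsilon/(2+\epsilon)$. Then $(1+R_t)/(1-R_t)=1+\epsilon$, and (7) gives $2\exp(-2\gamma_t^2n_t)\le\delta/\tau$. ∎

*Proof of Corollary 1.* We apply part 1 of Theorem 2, using $(1+r)/(1-r)\le1+3r$ for $0\le r\le1/3$.

For part 1, take $r_t=\epsilon_t'/m_t\le1/3$. The two definitions of $\gamma_t$ then agree, and

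$$1+3R_t\le1+\max_{j\ge t}\epsilon_j\le\prod_{j=t}^\tau(1+\epsilon_j).$$

For part 2, take every $r_t=\epsilon/[3(\tau^2+\tau)]<1/3$. Since $m_t\ge c$, condition (8) gives $2\exp(-2\gamma_t^2n_t)\le\delta/\tau$. Finally, $1+3R_t=1+\epsilon/(\tau^2+\tau)$, which is at most the factor claimed. ∎
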